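# Reachable Local Field Distributions and Metastable States in the SK-Spin-Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local field distributions that can be produced in the Sherrington-Kirkpatrick model with Gaussian couplings are determined for all adaptive procedures making $o(N^2/\log^3N)$ linear measurements of the couplings. This includes quenches, annealing and tapping with any schedule, run for $o(N/\log^3N)$ Monte-Carlo sweeps. For $N\to\infty$ the reachable distributions are exactly the laws of a single-site problem subject to three conditions on second moments. Each of them can be approximated within Wasserstein distance $\varepsilon$ using $O(\varepsilon^{-2})$ matrix-vector products. The result holds jointly for any fixed number of configurations. It gives the best attainable average of any Lipschitz function of spin and field as a variational problem. Every reachable distribution $P(k)$ of the product of spin and field has a Hölder continuous density, which excludes the step of the annealed Edwards distribution. If it is carried by stable spins, then $P(k)\le Ck$ with a universal constant.

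## 1 Introduction and Summary

A glassy system has exponentially many metastable states, and its preparation decides which of them is seen. For the Sherrington-Kirkpatrick (SK) model [2], Horner [1] compared several preparations by means of the distribution $P(k)$ of the product of a spin and its local field. Quenching, tapping and annealing gave different curves. All of them vanished linearly at $k=0$, whereas the annealed average over metastable states suggested by the Edwards hypothesis [3] has a step there. This leaves the question of which distributions can be produced at all.

One line of work follows a particular dynamics. The depletion at small fields has been discussed by Fokker-Planck equations and by marginal stability [1,4,5,6]. Rigorous mean field equations are known for block-sequential updates over a bounded number of sweeps [7].

A second line asks what an entire class of algorithms can achieve. For the energy, incremental algorithms [8,9,10] lead to a stochastic control problem. Its value is optimal among algorithms with Lipschitz dependence on the couplings [11], and in the SK model the ground state energy is attained [9,12]. Much less is known about the fields. States with a gap in $P(k)$ exist [13], but Lipschitz and low degree algorithms do not find them [14].

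For a rectangular Gaussian matrix, as in the perceptron, control problems for the distribution of the fields have been given for message passing [15], and by Huang, Sellke and Sun for Lipschitz algorithms. Linear measurements in the perceptron are treated in [16]. The SK matrix is symmetric, so each field also contains the Onsager reaction to its own spin. A procedure can shape this term as well, and it has to become an additional unknown of the problem.

Here the question is answered for Gaussian couplings and all procedures with $o(N^2/\log^3N)$ linear measurements. No continuity or stability of the procedure is assumed, and its computations are unrestricted. Section 2 defines this class and Section 3 states the single-site problem. Section 4 builds a procedure from any solution of that problem, and Section 5 proves the converse. Section 6 deals with metastable states. Two Gaussian tools are derived in Appendices A and B.

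The results are these.

- The reachable joint laws of spins and fields form a compact set, described by conditions (C1)–(C3) below (Theorem 1).
- Whatever distribution is produced in $o(N/\log^3N)$ sweeps can be reproduced to accuracy $\varepsilon$ by a procedure with memory that uses $O(\varepsilon^{-2})$ matrix-vector products.
- Every reachable $P(k)$ is Hölder continuous with any exponent below $1/2$, with constants independent of the procedure and of its duration. For metastable states $P(k)\le Ck$ (Theorem 2).

The theorems do not say which reachable law a given dynamics selects, and no lower bound on $P(k)$ is proved. Longer runs and non-Gaussian couplings are not covered.

## 2 SK-model and procedures

The matrix $J$ is symmetric, with independent centered Gaussian entries of variance $1/N$ off the diagonal and $2/N$ on it. The diagonal is a convenience. Dropping it changes the fields by $O(N^{-1/2})$ in root mean square. With
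$$\langle x,y\rangle=\frac1N\sum_i x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,$$
a configuration $\sigma\in\{\pm1\}^N$ has energy per site $-\frac12\langle\sigma,J\sigma\rangle$, fields $h=J\sigma$ and stabilities $k_i=\sigma_ih_i$. It is metastable if no $k_i$ is negative. For matrices acting on $\mathbb R^N$, $\|\cdot\|$ is the operator norm. The probability that $\|J\|>3$ is exponentially small in $N$.

A *procedure with $M$ measurements* successively chooses symmetric matrices $A$ and learns the numbers $\mathrm{Tr}\,AJ$. Each choice is a measurable function of the earlier answers and of private randomness independent of $J$. A *procedure with $T$ products* chooses vectors $u$ in the same way and learns $Ju$.

One Glauber or Metropolis update, at any temperature, needs one measurement. A random tap needs none. Thus $t$ sweeps of quenching, annealing or tapping use $tN$ measurements. The greedy algorithm that inspects all $N$ fields before every flip exceeds the budget considered here.

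Fix $r\ge1$. The output of a procedure is an $N\times r$ array $X$ with entries in $[-1,1]$. The object of interest is the empirical law of the rows,
$$\mu_N=\frac1N\sum_i\delta_{(X_i,(JX)_i)} .\tag{1}$$
Distances $d$ between laws are Wasserstein-1 distances.

For $r=1$ and $X=\sigma$, Eq. (1) is the local field distribution. The columns of $X$ may also be configurations at $r$ different times. With columns $\sigma$, $f(k)\sigma$ and $g(k)\sigma$, where $|f|,|g|\le1$, one obtains the two point function that determines the drift velocity in [1].

## 3 Single-site problem

A *single-site model* consists of the following objects on one probability space:

- a filtration $(\mathcal F_t)_{0\le t\le1}$;
- a continuous, adapted, centered Gaussian process $W_t=(B_t,B'_t)\in\mathbb R^r\times\mathbb R^r$ with $W_0=0$, whose increments after time $t$ are independent of $\mathcal F_t$;
- a square integrable, $\mathcal F_1$-measurable vector $Z=(X,Y)\in[-1,1]^r\times\mathbb R^r$.

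Write $Q(t)=\mathbb E\,W_tW_t^\top$, and let $\preceq$ be the order of symmetric matrices. The model has to satisfy
$$\mathbb E\,ZZ^\top\preceq Q(1),\qquad \mathbb E\,XX^\top=\mathbb E\,B_1B_1^\top,\tag{C1}$$
$$\mathbb E\,\mathrm{Cov}(Z\mid\mathcal F_t)\preceq Q(1)-Q(t)\quad\text{for all }t,\tag{C2}$$
$$\mathbb E\,(X-B'_1)W_t^\top=0\quad\text{for all }t.\tag{C3}$$
Its field is
$$h=B_1+Y.\tag{2}$$
Let $\mathcal R_r$ be the set of laws of $(X,h)$ over all single-site models.

In Eq. (2), $B_1$ is the cavity field generated by $X$ and $Y$ is the Onsager reaction. The cavity field generated by $Y$ is $B'_1$, and (C3) identifies it with the linear response of $X$. Condition (C2) expresses causality: the undecided part of $Z$ cannot exceed the Gaussian field that is still to come.

**Theorem 1.** *For each fixed $r$ the set $\mathcal R_r$ is compact, and the following holds as $N\to\infty$.*

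*(a) For procedures with $M=o(N^2/\log^3N)$ measurements, $d(\mu_N,\mathcal R_r)\to0$ in probability. For procedures with $T=o(N)$ products and any $\varepsilon>0$, the probability that $d(\mu_N,\mathcal R_r)>\varepsilon$ is exponentially small in $N$.*

*(b) For every $\mu\in\mathcal R_r$ and integer $K\ge1$ there is a procedure with $2r(K+1)$ products such that $d(\mu_N,\mu)\le5r/\sqrt K$ with probability tending to one.*

Consequently, for every Lipschitz function $f$, the best limiting value of $\frac1N\sum_if(X_i,(JX)_i)$ over either class of procedures is
$$\max\ \mathbb E\,f(X,B_1+Y)\quad\text{subject to (C1)–(C3)}.\tag{3}$$
If the output must consist of spins, one adds the constraint $X\in\{\pm1\}^r$. The procedure constructed in Section 4 respects it. The choice $f=-(\gamma-\sigma h)_+$, for instance, gives the exact extent to which a gap of width $\gamma$ can be approached.

By (C1) the matrix
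$$D=Q(1)-\mathbb E\,ZZ^\top\tag{4}$$
is nonnegative with vanishing $XX$ block. Its $XY$ block therefore vanishes too. For $X=\sigma$, this and (C3) give $\mathbb E\,\sigma Y=\mathbb E\,B_1B'_1=\mathbb E\,\sigma B_1$, so the energy per site is $-\mathbb E\,\sigma B_1$. The $XX$ entry of (C2) reads $\mathbb E\big(\mathbb E[\sigma\mid\mathcal F_t]\big)^2\ge\mathbb E B_t^2$. With equality this is the constraint used for the energy in [10].

A simple example is one parallel zero temperature update from a random configuration $\sigma_0$. Here $\sigma=\mathrm{sign}\,G$ with $G$ standard normal, $B'_1=\sqrt{2/\pi}\,G$ and $Y=\sqrt{2/\pi}\,\sigma_0$. The spin $\sigma_0$ is known at $t=0$, the variable $G$ is revealed during $[0,\frac12]$, and an independent $B_1$ is revealed during $[\frac12,1]$.

Both directions of the proof use a form of Gaussian conditioning [17], derived in Appendix A. Call a random quantity *negligible* if, for each $\delta>0$, the probability that its size exceeds $\delta$ is exponentially small in $N$.

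**Lemma A.** *Let a procedure multiply $J$ with orthonormal vectors $v_1,v_2,\dots$, at most $m=o(N)$ of them, spanning $V$. Using private randomness, it can compute vectors $\gamma_k$ with the following properties.*

1. *Given everything seen before the $k$-th product, $\gamma_k$ has independent standard normal entries.*
2. *$\gamma_k-Jv_k$ lies in the span of $v_1,\dots,v_k$.*
3. *With $Ux=\sum_k\langle v_k,x\rangle\gamma_k$ and $U^*x=\sum_k\langle\gamma_k,x\rangle v_k$, the operator norm of $J-U-U^*$ restricted to $V$ is negligible.*

## 4 From the single-site problem to a procedure

This section proves Theorem 1(b). Take a model with law $\mu$. By (C1) and (C3), $\mathrm{Tr}\,Q(1)\le2r$. Put $\eta=2r/K$ and choose $0=t_0\le\dots\le t_K=1$ such that
$$\Gamma_k=Q(t_k)-Q(t_{k-1})\preceq\eta I .$$
Define
$$G_k=W_{t_k}-W_{t_{k-1}},\qquad Z_k=\mathbb E[Z\mid\mathcal F_{t_k}],\qquad \Delta_k=Z_k-Z_{k-1},$$
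with $Z_{-1}=0$. The $\Delta_k$ are orthogonal. Let $A_k=\mathbb E\,\Delta_k\Delta_k^\top$. Condition (C2) becomes
$$D+A_0+\dots+A_k\succeq Q(t_k).\tag{5}$$
Write $\Delta_k=A_k^{1/2}\tilde\Delta_k$ with $\mathbb E\,\tilde\Delta_j\tilde\Delta_k^\top=\delta_{jk}I$. If $A_k$ is singular, independent normal variables supply the components of $\tilde\Delta_k$ in its kernel.

### 4.1 Construction

The procedure simulates the variables $(G_k,Z_k,\tilde\Delta_k)$ at every site. Each site first draws a private Gaussian vector $\zeta$ with covariance $D+\eta I$. Step $k=0,\dots,K$ has three parts.

1. Each site samples $(Z_k,\tilde\Delta_k)$ from its conditional law given $G_1,\dots,G_k$ and the earlier samples.
2. The $2r$ columns of the array $\tilde\Delta_k$ are orthonormalized, also against all earlier queries, and multiplied with $J$. Degenerate columns are replaced arbitrarily. Lemma A provides each site with a new standard normal vector $\gamma_k\in\mathbb R^{2r}$. Put
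$$g_k=A_k^{1/2}\gamma_k,\qquad S_k=\zeta+g_0+\dots+g_k-G_1-\dots-G_k .$$
3. If $k<K$, let $C_k=D+\eta I+A_0+\dots+A_k-Q(t_k)$ and set
$$G_{k+1}=\Gamma_{k+1}C_k^{-1}S_k+\zeta_{k+1}.\tag{6}$$
Here $\zeta_{k+1}$ is a private Gaussian vector with covariance $\Gamma_{k+1}-\Gamma_{k+1}C_k^{-1}\Gamma_{k+1}$.

By Eq. (5), $C_k\succeq\eta I\succeq\Gamma_{k+1}$, so the last step is well defined. The output is the $X$ part of $Z_K$.

Suppose $S_k$ has covariance $C_k$ and is independent of $G_1,\dots,G_k$. This is true for $k=0$. Then $G_{k+1}$ has covariance $\Gamma_{k+1}$ and is uncorrelated with $S_k-G_{k+1}$. All these variables are jointly Gaussian, so the statement follows for $k+1$.

Hence the $G_k$ are independent of each other and of the randomness used in part 1. The sites are independent and identically distributed, and $(G_k,Z_k,\tilde\Delta_k)_k$ has the same law as in the model. Moreover,
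$$\sum_{k=0}^Kg_k=W_1+S_K-\zeta,\qquad \mathrm{Cov}\,S_K=\eta I,\tag{7}$$
where $W_1=\sum_kG_k$.

### 4.2 The resulting field

By the law of large numbers the Gram matrix of all columns of the $\tilde\Delta_k$ tends to the identity. Orthonormalization therefore changes them by $o(1)$. Lemma A and the law of large numbers show that, up to $o(1)$ in mean square over the sites, the field $JX$ at a site equals
$$\sum_kg_k^X+\sum_k\mathbb E[X\gamma_k^\top]\,\tilde\Delta_k .\tag{8}$$
Superscripts $X$ and $Y$ denote the two halves of a vector in $\mathbb R^{2r}$.

The vector $\zeta^X$ has covariance $\eta I$. By Eq. (7), the first sum differs from $B_1$ by at most $2\sqrt{r\eta}$ in $L^2$.

For the second sum, write $\gamma_k$ as a linear combination of the $G_j$ plus a centered Gaussian vector independent of them and of $X$. Then (C3) gives $\mathbb E[X\gamma_k^\top]=\mathbb E[B'_1\gamma_k^\top]$. Inserting $B'_1$ from Eq. (7), the second sum becomes
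$$Y-\sum_k\mathbb E[S_K^Y\gamma_k^\top]\,\tilde\Delta_k .$$
By Bessel's inequality the correction has norm at most $\sqrt{r\eta}$.

Thus Eq. (8) is within $3\sqrt{r\eta}<5r/\sqrt K$ of $B_1+Y$. This proves (b). ∎

## 5 From a procedure to the single-site problem

**Proposition.** *Consider procedures with $T=o(N)$ products. Suppose that, along a subsequence and for some $\delta_N\to0$,*
$$\Pr\big(d(\mu_N,\mu)\le\delta_N,\ \|J\|\le3\big)\ge e^{-o(N)}.\tag{9}$$
*Then $\mu\in\mathcal R_r$.*

The proof introduces an observer who follows the procedure and keeps linear predictions of its final output and of the final reaction field. The observer multiplies $J$ with every change of these predictions. The coefficients of the predictions depend on the future, but they carry only $o(N)$ bits and can be guessed.

### 5.1 The observer

Let $u_0,\dots,u_{T-1}$ be the queries of the procedure and put $u_T=0$. After adding $r$ queries, the columns of $X$ are among them.

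The observer holds an *advice* $c=(c_0,\dots,c_T)$ of $(2r+2)\times2r$ matrices. It maintains a queried space $V_n$ and a known space $\mathcal K_n$, starting from $V_0=\mathcal K_{-1}=\{0\}$. Round $n=0,\dots,T$ is as follows.

1. By a fixed measurable rule, choose $\mathcal K_n\supset\mathcal K_{n-1}+JV_n+\mathbb Ru_n$ with $2r+2$ more dimensions than $\mathcal K_{n-1}$. Choose an orthonormal basis of $\mathcal K_n\ominus\mathcal K_{n-1}$, and let $\Pi_n$ be the projection on this space.
2. Let $\Delta_n=(\Delta_n^X,\Delta_n^Y)$ be the $N\times2r$ array with coordinates $c_n$ in that basis.
3. Let $V_{n+1}$ be spanned by $V_n$, $u_n$ and the columns of $\Delta_n$. Query an orthonormal basis of $V_{n+1}\ominus V_n$.

Then $V_{n+1}\subset\mathcal K_n$, so $\Delta_n$ is orthogonal to $V_n$. Let $U$ be given by Lemma A for the observer's queries. For fixed advice, and given the past,
$$U\Delta_n\ \text{ has independent centered Gaussian rows with covariance }c_n^\top c_n .\tag{10}$$
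Put $Z_n=(X_n,Y_n)=\Delta_0+\dots+\Delta_n$.

The *correct* advice is defined round by round. The matrix $c_n$ consists of the coordinates of
$$\big(\Pi_nX,\ \Pi_nJ(X-X_{n-1})\big),\tag{11}$$
rounded towards zero to multiples of $\eta_N/\sqrt m$. Here $m=O(T)$ is the total number of coordinates. The definition is not circular, because $X$ does not depend on the observer. The total rounding error is at most $\eta_N$.

Since $JX_{n-2}$ has columns in $\mathcal K_{n-1}$, one has $\Pi_nJX_{n-1}=\Pi_nJ\Delta^X_{n-1}$. If $\|J\|\le3$, the correct advice therefore has Euclidean norm $|c|\le7\sqrt r$. By comparison of volumes it takes at most $(C_r/\eta_N)^m$ values. This is $e^{o(N)}$ if $\eta_N\to0$ slowly enough.

Hence there is a deterministic advice for which the event $E_N$, that it is correct and that the event in Eq. (9) occurs, has probability $e^{-o(N)}$. Fix this advice. Every negligible quantity tends to zero in probability conditionally on $E_N$. Below, $o(1)$ is meant in this sense.

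### 5.2 Cavity field and reaction

The columns of $X$ lie in $V_T\subset\mathcal K_{T-1}$. On $E_N$ it follows that $X_T=X_{T-1}=X+o(1)$. The columns of $JX$ and $UX_T$ lie in $\mathcal K_T$.

By Lemma A(2), $\Pi_nJX_{n-1}=\Pi_nUX_{n-1}$. Summing the second half of Eq. (11) gives
$$Y_T=JX-UX_T+\Theta+o(1),\qquad \Theta=\sum_{n\le j}\Pi_nU\Delta^X_j .$$

The space $\mathcal K_j$ is known before $U\Delta_j$ is drawn. By Eq. (10), each column of $\Theta$ has $o(N)$ coordinates in the chosen basis, and these are independent centered Gaussians of variance at most $1/N$. So $\Theta$ is negligible, and
$$JX=UX_T+Y_T+o(1).\tag{12}$$
Comparison with Lemma A(3) yields
$$U^*X_T=Y_T+o(1).\tag{13}$$

### 5.3 The limit

Define $t_{-1}=0$ and
$$t_n=\frac{1}{|c|^2+1}\Big(\sum_{j\le n}|c_j|^2+\frac{n+1}{T+1}\Big).$$
Let $Q_N$ be the piecewise linear function with $Q_N(0)=0$ and $Q_N(t_n)=\sum_{j\le n}c_j^\top c_j$. These functions are uniformly Lipschitz, so $Q_N\to Q$ uniformly along a subsequence.

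Put $W(0)=0$ and $W(t_n)=UZ_n$, and interpolate each row by independent Brownian bridges with the corresponding covariances. Put $Z(t)=Z_n$ for $t_{n-1}\le t<t_n$, and $Z(1)=Z_T$. There are three properties.

*Independence.* By Eq. (10), the rows of $W$ are independent Gaussian processes with independent increments and covariance $Q_N$. Their increments after $t$ are independent of $(Z(s),W(s))_{s\le t}$. This refers to the unconditioned probability.

*Remaining variance.* The $\Delta_n$ are exactly orthogonal. So $Z(1)$ has Gram matrix $Q_N(1)$, and for $t_{n-1}\le t<t_n$ the array $Z(1)-Z(t)$ has Gram matrix
$$Q_N(1)-Q_N(t_n)\preceq Q_N(1)-Q_N(t).\tag{14}$$

*Response.* By Eq. (13), $\langle X,UZ_n\rangle=\langle Y_T,Z_n\rangle+o(1)$. The matrix $\langle Y_T,Z_n\rangle$ consists of the last $r$ rows of $Q_N(t_n)$. The bridges are independent of $X$, so their inner products with $X$ are negligible. Hence, for each $t$,
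$$\langle X,W(t)\rangle=\big(\text{last }r\text{ rows of }Q_N(t)\big)+o(1).\tag{15}$$

Now consider the empirical law over the sites of $X$, $JX$ and $(Z(t),W(t))$ at rational $t$. Let $f$ be a bounded Lipschitz function of finitely many $Z(s),W(s)$ with $s\le t$. Let $g$ be such a function of increments of $W$ after $t$. By independence and Hoeffding's inequality, $\frac1N\sum_if_i\,(g_i-\mathbb Eg)$ is negligible. So is the deviation of the Gram matrix of $W(t)$ from $Q_N(t)$.

Countably many pairs $f,g$ determine the law. A diagonal argument gives outcomes in $E_N$ along which all these errors, and those in Eqs. (12) and (15), tend to zero. The empirical laws have bounded second moments in each coordinate. Pass to a weak limit.

In the limit $(X,JX)$ has law $\mu$, the first half of $Z=Z(1)$ is $X$, and Eq. (12) becomes Eq. (2). Let $\mathcal F_t$ be generated by $(Z(s),W(s))$ at rational $s\le t$ and the null sets. The process $W$ is Gaussian with covariance $Q$, and its increments after $t$ are independent of $\mathcal F_t$. It extends continuously to $[0,1]$ because $Q$ is Lipschitz.

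Second moments can only decrease under weak limits. This gives the inequality in (C1), and the equality in (C1) holds because $X$ is bounded. In the same way, Eq. (14) gives
$$\mathbb E\,\mathrm{Cov}(Z\mid\mathcal F_t)\preceq\mathbb E\,(Z-Z(t))(Z-Z(t))^\top\preceq Q(1)-Q(t)$$
for rational $t$. Approximating $t$ from below yields (C2) for all $t$. Finally $XW(t)^\top$ is uniformly integrable, so Eq. (15) passes to the limit and gives (C3). This proves the Proposition. ∎

### 5.4 Proof of Theorem 1(a) and compactness

Suppose that, for procedures with $o(N)$ products, the probability of $d(\mu_N,\mathcal R_r)>\varepsilon$ is not exponentially small. It is then $e^{-o(N)}$ along a subsequence, also after imposing $\|J\|\le3$.

The laws in question have bounded second moments and lie in a compact set. Cover it by $e^{o(N)}$ balls with radius tending to zero. One ball carries probability $e^{-o(N)}$ of this event, and its centers converge along a further subsequence. The limit satisfies Eq. (9) and has distance at least $\varepsilon$ from $\mathcal R_r$. This contradicts the Proposition.

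By Lemma B in Appendix B, a procedure with $o(N^2/\log^3N)$ measurements of $J$ has the same output as one with $o(N)$ products of a matrix $J'$. The matrix $J'$ has the law of $J$, and $\|J-J'\|\to0$ in probability. Replacing $J$ by $J'$ moves $\mu_N$ by at most $\sqrt r\,\|J-J'\|$. This proves (a).

If $\mu$ is a limit of laws in $\mathcal R_r$, then (b) and a diagonal argument give procedures with $o(N)$ products for which $\mu_N\to\mu$ in probability. The Proposition shows $\mu\in\mathcal R_r$. Since $\mathbb E|h|^2\le4r$ in every model, $\mathcal R_r$ is compact. ∎

## 6 Local field distribution of metastable states

**Theorem 2.** *Let $(\sigma,h)$ have a law in $\mathcal R_1$ with $\sigma=\pm1$, and put $k=\sigma h$.*

*(a) The variable $k$ has a density $P$. For every $0<\alpha<1/2$, its supremum and its Hölder seminorm of order $\alpha$ are bounded by a constant depending only on $\alpha$.*

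*(b) If $k\ge0$ almost surely, then $P(k)\le Ck$ for all $k\ge0$, with a universal constant $C$.*

In this section $C$ denotes constants that do not depend on the model.

### 6.1 The last Gaussian increment

For $0<\varepsilon\le1$ choose $t$ with $\mathrm{Var}(B_1-B_t)=\varepsilon^2$. Then
$$h=h_\varepsilon+\varepsilon\xi+R,\qquad h_\varepsilon=B_t+\mathbb E[Y\mid\mathcal F_t],\qquad R=Y-\mathbb E[Y\mid\mathcal F_t],\tag{16}$$
where $\xi$ is standard normal and independent of $\mathcal F_t$.

Let $s$ be the sign of $\mathbb E[\sigma\mid\mathcal F_t]$, and let $\rho=\rho(\varepsilon)$ be the standard deviation of $B'_1-B'_t$. The diagonal entries of (C2) give
$$\Pr(\sigma\ne s)\le\varepsilon^2/2,\qquad \mathbb ER^2\le\rho^2 .\tag{17}$$

If $\rho>0$, condition (C3) gives $\rho=\mathbb E\,\sigma\xi'$ with $\xi'=(B'_1-B'_t)/\rho$, which is standard normal and independent of $\mathcal F_t$. For any $\mathcal F_t$-measurable sign $s'$ it follows that
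$$\rho\le2\,\mathbb E\big[|\xi'|;\ \sigma\ne s'\big].\tag{18}$$
For events $A\subset S$ with $S\in\mathcal F_t$, and any $\lambda\ge0$,
$$\mathbb E\big[|\xi'|;A\big]\le\lambda\Pr(A)+e^{-\lambda^2/2}\Pr(S).\tag{19}$$
This is the usual level-one estimate [18]. Taking $s'=s$ and $S$ the whole space yields
$$\rho\le C\varepsilon^2\sqrt{\log(e/\varepsilon)} .\tag{20}$$
The remaining reaction is thus much smaller than the remaining Gaussian field. This is the source of the regularity of $P$.

### 6.2 Number of soft spins

Assume $k\ge0$, and let $F(x)=\Pr(|h|\le x)$. The logarithm in Eq. (20) can then be removed. The claim is
$$F(x)\le Cx^2,\qquad\rho(\varepsilon)\le C\varepsilon^2,\qquad \Pr(|h_\varepsilon|\le x)\le Cx^2\ \text{ for }x\ge\varepsilon.\tag{21}$$

Fix $0<x_0\le1$. Let $\Lambda\ge2$ be the smallest number such that $F(x)\le\Lambda x^2$ for $x\ge x_0$ and $\rho(\varepsilon)^2\le\Lambda\varepsilon^4$ for $x_0\le\varepsilon\le1$. It is finite. Take $\varepsilon\in[x_0,1]$. Since $\Pr(|\xi|\le1)>1/2$, for $l\ge1$
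$$\Pr(|h_\varepsilon|\le l\varepsilon)\le2F((l+2)\varepsilon)+2\rho^2/\varepsilon^2\le20\Lambda l^2\varepsilon^2.\tag{22}$$

*The reaction.* Use Eq. (18) with $s'=s$ where $|h_\varepsilon|\le\Lambda\varepsilon$, and $s'=\mathrm{sign}\,h_\varepsilon$ elsewhere. The first region has probability at most $20\Lambda^3\varepsilon^2$. By Eqs. (17) and (19) with $\lambda^2=6\log\Lambda$, it contributes at most $C\varepsilon^2\sqrt{\log\Lambda}$.

Divide the rest into shells $l\varepsilon<|h_\varepsilon|\le2l\varepsilon$ with $l=2^j\Lambda$, $j\ge0$. A shell has probability at most $80l^3\varepsilon^2$. On it, $\sigma\ne s'$ and $k\ge0$ force $|\xi|\ge l/2$ or $|R|\ge l\varepsilon/2$. This has probability at most
$$160\,l^3\varepsilon^2e^{-l^2/8}+4\Lambda\varepsilon^2/l^2\le C\varepsilon^2/l .$$
By Eq. (19) with $\lambda^2=8\log l$, the shell contributes at most $C\varepsilon^2\sqrt{\log l}/l$. Summing over the shells gives
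$$\rho^2\le C\varepsilon^4\log\Lambda.\tag{23}$$

*The soft spins.* Put $g=h_\varepsilon+\varepsilon\xi$. If $sg<-\varepsilon$, stability requires $\sigma\ne s$ or $|R|>\varepsilon$. Where $|h_\varepsilon|\le l_0\varepsilon$, the conditional probability of $sg<-\varepsilon$ is at least $\Pr(\xi>l_0+1)$. Hence
$$\Pr(|h_\varepsilon|\le l_0\varepsilon)\le\frac{\varepsilon^2/2+\rho^2/\varepsilon^2}{\Pr(\xi>l_0+1)}.$$
By Eq. (22), a universal integer $l_0$ can be chosen so that
$$\Pr(|g|\le2\varepsilon,\ |h_\varepsilon|>l_0\varepsilon)\le\sum_{l\ge l_0}20\Lambda(l+1)^2\varepsilon^2\Pr(|\xi|\ge l-2)\le\tfrac12\Lambda\varepsilon^2 .$$
Also $F(\varepsilon)\le\Pr(|g|\le2\varepsilon)+\rho^2/\varepsilon^2$. With Eq. (23),
$$F(\varepsilon)\le\varepsilon^2\big(\tfrac12\Lambda+C\log\Lambda\big).$$

Since $F(x)\le x^2$ for $x\ge1$, minimality gives $\Lambda\le\max(2,\frac12\Lambda+C\log\Lambda)$. Thus $\Lambda\le C$ for every $x_0$. Together with Eq. (22), this proves Eq. (21).

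### 6.3 The density

The passage from Eq. (16) to a density follows an idea used for stochastic differential equations [19].

Let $\varphi$ be a Schwartz function whose Fourier transform is one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\varphi_\delta(x)=\delta^{-1}\varphi(x/\delta),\qquad\psi_\delta=\varphi_{\delta/2}-\varphi_\delta,\qquad\theta(y)=(1+|y|)^{-4}.$$
Let $\nu_\pm(dx)=\Pr(\sigma=\pm1,\,h\in dx)$ and $\nu=\nu_++\nu_-$. For $\varepsilon=L\delta\le1$ with $L\ge1$, and any $p>0$,
$$|\nu_\pm*\psi_\delta(x)|\le\frac{C\rho}{\delta^2}\Big[\mathbb E\,\theta\Big(\frac{x-h}\delta\Big)\Big]^{1/2}+\frac{C\rho^2}{\delta^3}+\frac{C\varepsilon^2}{\delta}+\frac{C_p}{L^p\delta}\,\mathbb E\,\theta\Big(\frac{x-h_\varepsilon}\delta\Big).\tag{24}$$
The first two terms are the cost of dropping $R$ from Eq. (16), on $|R|\le\delta$ and on $|R|>\delta$ respectively. The third is the cost of replacing $\sigma$ by $s$. One can then average over $\xi$. This multiplies the Fourier transform of $\psi_1$, which vanishes on $[-1,1]$, by $e^{-L^2\omega^2/2}$, and gives the last term.

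Let $\delta_n=2^{-n}a$ with $0<a\le1$. Let $w$ be a positive weight with $w(x+y)\le w(x)(1+|y|/a)^2$, and define
$$b_n=\sup_x|\nu*\varphi_{\delta_n}(x)|/w(x).$$
Choose a Schwartz function $\Phi\ge\mathbf 1_{[-1,1]}$ with spectrum in $[-1,1]$. Then $\Phi_\delta=\Phi_\delta*\varphi_\delta$, so $\nu([x-\delta_n,x+\delta_n])\le C\delta_nb_nw(x)$. Summing over translated intervals gives
$$\mathbb E\,\theta\big((x-h)/\delta_n\big)\le C\delta_nb_nw(x).\tag{25}$$

*Proof of (a).* Take $a=1$, $w=1$ and $L=\delta_n^{-\beta}$, where $\alpha=\frac12-3\beta$. By Eq. (20), $\rho\le C_\alpha\delta_n^{2-3\beta}$. Equations (24) and (25) with $p=2/\beta$ give
$$\sup|\nu_\pm*\psi_{\delta_n}|\le C_\alpha\delta_n^{\alpha}\big(1+\sqrt{b_n}\big).$$
Therefore $1+b_{n+1}\le(1+b_n)(1+C_\alpha\delta_n^\alpha)$, and $b_n$ is bounded.

The series $\nu_\pm*\varphi_1+\sum_n\nu_\pm*\psi_{\delta_n}$ thus converges uniformly to a density $p_\pm$ of $\nu_\pm$. Its $n$-th term is $O(\delta_n^\alpha)$, with derivative $O(\delta_n^{\alpha-1})$ by Bernstein's inequality. So $p_\pm$ is Hölder of order $\alpha$, and so is $P(k)=p_+(k)+p_-(-k)$.

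*Proof of (b).* Take $w(x)=(|x|+a)^2/a$, $L=2^{n/10}$ and $p=20$. Then $\varepsilon\le a$. By Eq. (21), both $\mathbb E\,\theta((x-h)/a)$ and $\mathbb E\,\theta((x-h_\varepsilon)/a)$ are at most $Caw(x)$. In particular $b_0\le C$.

Use $\rho\le CL^2\delta_n^2$ and $w\ge a$. After division by $Cw(x)$, the four terms of Eq. (24) are bounded by
$$2^{-3n/10}\sqrt{b_n},\qquad2^{-3n/5},\qquad2^{-4n/5},\qquad2^{-n}.$$
As before, $b_n\le C$, and so $p_+(x)+p_-(x)\le Cw(x)$. The choice $a=|x|$ proves (b) for $0<k\le1$. The remaining values follow from (a). ∎

### 6.4 Quench, tapping and the Edwards distribution

The annealed Edwards average gives, for every bias, a distribution of the form [1,4]
$$P(k)\propto e^{-(k-\kappa)^2/2}\,\mathbf 1_{k\ge0}.\tag{26}$$

**Corollary.** *Let a procedure with $o(N^2/\log^3N)$ measurements return $\sigma\in\{\pm1\}^N$.*

*(i) For each $\kappa$ there is a $c>0$, independent of the procedure, such that the empirical law of the $k_i$ has distance at least $c$ from Eq. (26) with probability tending to one.*

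*(ii) If $\frac1N\sum_i(-k_i)_+\to0$ in probability, then for fixed $0\le a<b$*
$$\frac1N\#\{i:a\le k_i\le b\}\le\frac C2(b^2-a^2)+o(1)$$
*in probability, with the constant of Theorem 2(b).*

*Proof.* By Theorem 1(a) and compactness, $\mu_N$ approaches the set of laws in $\mathcal R_1$ with $X=\pm1$. Their $k$-marginals form a compact set, which by Theorem 2(a) does not contain Eq. (26). Under the assumption of (ii), $\mu_N$ approaches the subset with $k\ge0$, where Theorem 2(b) applies. ∎

Part (ii) covers every metastable state obtained by quenching, annealing or tapping within $o(N/\log^3N)$ sweeps, including the best of many tapping cycles. The freezing time fitted in [1], about $N^{0.7}$ sweeps, lies in this range, although termination within it is not proved here.

Termination is not needed for typical late times of a quench. A zero temperature update at a random site lowers the energy on average by $\frac2N\sum_i(-k_i)_+$, with the diagonal of $J$ omitted from $k_i$. The total expected decrease is $O(N)$. At a uniformly chosen step of the first $t$ sweeps, the mean of $\frac1N\sum_i(-k_i)_+$ is therefore $O(1/t)$. So (ii) applies to this state whenever $t\to\infty$ and $t=o(N/\log^3N)$.

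## Appendix A: Gaussian conditioning

Given the private randomness used so far and $Jv_1,\dots,Jv_{k-1}$, the compression of $J$ to the orthogonal complement of $v_1,\dots,v_{k-1}$ is a Gaussian matrix of the same kind, with the same entry variances. This follows by induction from orthogonal invariance [17].

Draw new private variables $\omega_{jk}\sim\mathcal N(0,1/N)$ for $j<k$, and put
$$\gamma_k=Jv_k-\sum_{j\le k}\langle v_j,Jv_k\rangle v_j+\frac{\langle v_k,Jv_k\rangle}{\sqrt2}\,v_k+\sum_{j<k}\omega_{jk}v_j .$$
Conditionally, its coordinates in an orthonormal basis extending $v_1,\dots,v_k$ are independent $\mathcal N(0,1/N)$. This is property 1, and property 2 is evident.

By property 2, $U+U^*-J$ maps $V$ to itself. Its matrix in the basis $v_k$ is symmetric, with entries $\omega_{jk}$ for $j<k$ and $(\sqrt2-1)\langle v_k,Jv_k\rangle$ on the diagonal. These are independent centered Gaussians of variance at most $1/N$. A net argument bounds the probability that its norm exceeds $\delta$ by $2\cdot9^me^{-c\delta^2N}$. If the number of products is random, the matrix is a submatrix of such an $m\times m$ matrix. This proves property 3. ∎

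## Appendix B: From single measurements to products

A simulation in operator norm for rectangular Gaussian matrices is given in [16, Theorem 10]. The symmetric version needed here is proved by exchanging Gaussian coordinates.

**Lemma B.** *Let a procedure make $M=o(N^2/\log^3N)$ measurements of $J$. There is a coupling with a matrix $J'$ of the same law, and a procedure with $o(N)$ products of $J'$, such that the outputs agree and $\|J-J'\|\to0$ in probability.*

*Proof.* In this appendix vectors carry the ordinary Euclidean norm. Choose $\chi\ge1/N$ with $\chi\log^3N\to0$ and $M/(\chi N)=o(N)$. Note that $\mathrm{Tr}\,AJ\sim\mathcal N(0,2/N)$ when $\mathrm{Tr}A^2=1$. Let $z'_1,\dots,z'_M$ be new independent variables with this law.

*Construction.* Start with $J_0=J$ and $V_0=\{0\}$. After $l-1$ steps the *record* consists of the private randomness, numbers $z_1,\dots,z_{l-1}$, and the restriction of $J_{l-1}$ to $V_{l-1}$. Assume that the record determines the first $l-1$ answers and expresses $J$ as an affine function of $J_{l-1}$.

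The next answer is then a known affine function of
$$z_l=\mathrm{Tr}\,A_lJ_{l-1},$$
for some symmetric $A_l$ determined by the record, with $\mathrm{Tr}A_l^2=1$ and $A_lV_{l-1}=0$. Put
$$J_l=J_{l-1}+(z'_l-z_l)A_l,\qquad S_l=\frac2N\sum_{j\le l}A_j^2 .$$
Since $J_{l-1}=J_l+(z_l-\mathrm{Tr}\,A_lJ_l)A_l$, the assumption is preserved.

Next, as long as some unit vector $v$ orthogonal to the current space has $v^\top S_lv>\chi$, add $v$ to the space and record $J_lv$. Call the result $V_l$. Because $\mathrm{Tr}\,S_M=2M/N$, at most $2M/(\chi N)=o(N)$ vectors are added in total.

*Law.* Later exchanges do not alter the matrix on $V_l$. So the record after step $l$ is generated from $z_1,\dots,z_l$ and adaptive products with $J_l$.

Suppose that $J_{l-1}$ has the law of $J$ and is independent of $z_1,\dots,z_{l-1}$ and of the private randomness. Given the record, its compression to $V_{l-1}^\perp$ is an isotropic Gaussian matrix. Step $l$ exchanges one coordinate of this compression with the independent copy $z'_l$. Hence $(J_l,z_l)$ has the same conditional law as $(J_{l-1},z'_l)$, and the supposition holds at step $l$.

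Thus $J'=J_M$ has the law of $J$, and the $z_l$ can serve as private randomness for a procedure that uses only products with $J'$.

*Variance.* If $x\perp V_{l-1}$, then $x^\top S_lx\le3\chi|x|^2$. For general $x$ use the dyadic argument of Rademacher and Menshov. Put $V_{M+1}=\mathbb R^N$ and write $x=\sum_jx_j$ with $x_j\in V_j\ominus V_{j-1}$. Then $A_lx=A_l\sum_{j\ge l}x_j$.

Pad the index range to length $2^p$, with $p=O(\log N)$. The set $\{j\ge l\}$ is a disjoint union of at most $p+1$ dyadic blocks $I$. Each $x_I=\sum_{j\in I}x_j$ is orthogonal to $V_{\min I-1}$ and occurs only for $l\le\min I$. By the Cauchy-Schwarz inequality,
$$x^\top S_Mx\le(p+1)\sum_I3\chi|x_I|^2=3(p+1)^2\chi|x|^2 .$$

*Distance.* One has $J-J'=\sum_lz_lA_l-\sum_lz'_lA_l$. Each sum has predictable matrices and conditionally $\mathcal N(0,2/N)$ coefficients. For the first this holds in the filtration of the records. For the second it holds in the filtration generated by $J$, the private randomness and $z'_1,z'_2,\dots$.

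Tropp's tail bound for adapted sequences [20] states that such a sum has norm at least $y$, while $\|S_M\|\le v$, with probability at most $2Ne^{-y^2/2v}$. Here $v=O(\chi\log^2N)=o(1/\log N)$, so both sums tend to zero in probability. ∎
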